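# The Price of Learning Utility from Return Times

Claude

*Autonomous unpublished manuscript*

### Minimax Regret for System-2 Recommenders with Many Time Scales

**Abstract.** A platform does not observe the utility it creates. Agarwal, Usunier, Lazaric and Nickel (2024) proposed to infer it from return times, in a model where impulse (System-1) and utility (System-2) each excite future visits through one exponential kernel. We determine the cost of learning and optimizing utility when each system is an arbitrary nonnegative *mixture* of exponentials. The model is a linear, subcritical Hawkes process with a constant baseline. System-2 decay rates lie in a compact set $A\subset(0,\infty)$, and System-1 rates lie in a compact set $B$ strictly to its right. Let $\omega$ be the supremum, over starting points between $A$ and $B$, of the probability that planar Brownian motion reaches the imaginary axis before $A\cup B$. Over a horizon $T$, the minimax error for utility is $T^{-\omega/2+o(1)}$ and the minimax regret is $T^{1-\omega/2+o(1)}$. Thus regret $T^{1/2+o(1)}$ is possible exactly when $A\cup B$ has zero logarithmic capacity. For two nondegenerate intervals we obtain the exact orders, $T^{-\omega/2}/\sqrt{\log T}$ and $T^{1-\omega/2}/\sqrt{\log T}$. A single policy, given only the horizon, the cutoff $\max A$ and a priori parameter bounds, attains the optimal regret exponent for all $A$ and $B$ with that cutoff.

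## 1 Introduction

Engagement mixes what people value with what they find hard to resist, so a recommender that maximizes it can work against its users [13]. Agarwal et al. [1] suggested using the timing of later visits to separate the two. In their model, an impulsive session raises the return rate briefly and a useful session raises it for longer. They study identifiability and consistency when each effect is a single exponential and recommendations do not depend on past arrivals. They also raise the problem of maximizing utility accumulated over time.

The behavioral premise is only that utility outlasts impulse. Nothing in it says that all useful content is remembered for the same length of time, or that all urges fade at one speed. A platform must also learn while it recommends. This leads to two questions:

- *Is separation of time scales enough to optimize a utility that is never observed?*
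- *How much utility must be lost while learning, and what determines that amount?*

We answer both for linear, subcritical Hawkes processes with a constant baseline. Each session may have its own mixture of decay rates, with slow rates in a compact set $A$ and fast rates in a compact set $B$, separated by a gap. The answer is governed by one number $\omega(A,B)\in(0,1]$, the supremum of a harmonic measure over that gap. Our contributions are the following.

- **A policy that adapts to the time scales (Theorem 1).** Given the cutoff $\max A$ and a priori bounds, but not $A$ or $B$, it has regret $T^{1-\omega/2+o(1)}$ against the best policy that knows the user. For finitely many rates, as in [1], its regret is $\sqrt T\,\mathrm{polylog}\,T$.
- **The minimax exponents (Theorem 2).** For every such $A$ and $B$, the optimal estimation error is $T^{-\omega/2+o(1)}$ and the optimal regret is $T^{1-\omega/2+o(1)}$. The lower bounds cover all adaptive policies, even those that know $A$, $B$ and the combined strength of the two systems for every session.
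- **Exact orders for two bands (Theorem 3).** For nondegenerate intervals, the factor $T^{o(1)}$ is of order $(\log T)^{-1/2}$, and $\omega$ is a ratio of two explicit integrals.

With $a=\max A$ and $b=\min B$ fixed, widening the bands decreases $\omega$ to $\frac2\pi\arcsin\frac{b-a}{b+a}$. For $a=1$ and $b=4$, the default rates in the experiments of [1], the optimal regret exponent therefore ranges from $1/2$ to about $0.80$.

## 2 Preliminaries and Problem Setup

### 2.1 Mixtures of Time Scales

Fix an interval $J=[\beta_-,\beta_+]\subset(0,\infty)$. For a finite signed measure $\sigma$ on $J$, write
$$g_\sigma(t)=\int\beta e^{-\beta t}\,\sigma(d\beta),\qquad t>0.$$
If $\sigma\ge0$, then $g_\sigma$ is a Hawkes kernel with infectivity $\sigma(J)$. We write $\|\sigma\|$ for the total variation norm. Norms and inner products of kernels are in $L^2(\mathbb R_+)$ unless indicated otherwise.

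### 2.2 The Recommender Model

At each arrival time $t_i$, the platform serves a session $v_i\in\mathcal S$. A *policy* chooses $v_i$ from the observed past and independent randomness.

**Assumption 1.** The known set $\mathcal S\subset\mathbb R^d$ is finite and spans $\mathbb R^d$, where $d\ge2$. Some $p\in\mathbb R^d$ satisfies $v^\top p=1$ for all $v\in\mathcal S$.

The vector $p$ is an intercept. Taking $\mathcal S$ to be the standard basis gives $d$ items with no known features.

A user is a pair $\theta=(\mu,U)$, where $U$ is an $\mathbb R^d$-valued measure on $J$. Put $U_v=v^\top U$. Starting from an empty history, arrivals have intensity
$$\lambda_t=\mu+\sum_{t_i<t}g_{U_{v_i}}(t-t_i).$$
We write $N$ for the counting process and $\mathcal F_t$ for the history.

**Assumption 2.** We have $\mu\in[\mu_-,\mu_+]\subset(0,\infty)$. The measure $U$ is *admissible*: for all $v\in\mathcal S$, $U_v\ge0$ and $\alpha(v):=U_v(J)\le\bar\alpha$, where $0<\bar\alpha<1$. The bounds $J,\mu_\pm,\bar\alpha$ are known.

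**Assumption 3.** The measure $U$ is supported on $K=A\cup B$, where $A,B\subset J$ are nonempty compact sets with $a:=\max A<b:=\min B$.

Let $\Theta(A,B)$ be the class of these users. The System-1 and System-2 embeddings are $u^1=U(B)$ and $u^2=U(A)$. The utility of a session is $r(v)=v^\top u^2$, and it is never observed. The model of [1], with its affine link and infectivity bounded away from one, is the case where $A$ and $B$ are single points.

### 2.3 Goal

For an integer horizon $T$, the minimax estimation error is
$$\mathsf E_T(A,B)=\inf_{\pi,\hat r}\ \sup_{\theta\in\Theta(A,B)}\mathbb E^\pi_\theta\max_{v\in\mathcal S}|\hat r(v)-r(v)|,$$
where $\pi$ is a policy and $\hat r$ uses the data up to time $T$. The regret of $\pi$ is
$$\mathrm{Reg}_T(\pi,\theta)=\sup_{\pi'}\mathbb E_\theta^{\pi'}\sum_{t_i\le T}r(v_i)-\mathbb E_\theta^{\pi}\sum_{t_i\le T}r(v_i),$$
and $\mathsf R_T(A,B)=\inf_\pi\sup_{\theta\in\Theta(A,B)}\mathrm{Reg}_T(\pi,\theta)$. The benchmark controls both the content of visits and, through excitation, their number.

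Throughout, $T$ is large. Constants $c,C>0$ may change from line to line. They depend on $d,J,\mu_\pm,\bar\alpha$. Except in Lemmas 1 and 2 and in the policy of Section 3.3, they may also depend on $A$, $B$ and the stated exponents. They never depend on the user or on $|\mathcal S|$.

We first solve the control problem for a known user. Define
$$\rho(v)=\frac{r(v)}{1-\alpha(v)},\qquad \rho^*=\max_v\rho(v),\qquad \Delta(v)=(1-\alpha(v))(\rho^*-\rho(v)).$$
Let $Y_t=\sum_{t_i\le t}\int_{t-t_i}^\infty g_{U_{v_i}}$ be the excitation still outstanding at time $t$.

**Lemma 1.** Under every policy,
$$\sup_t\mathbb E e^{cY_t}\le C,\qquad \lambda_t\le C(1+Y_{t-}),\qquad \mathbb E\big[N(t,t+\tau]\mid\mathcal F_t\big]\le C(\tau+Y_t).$$
Always serving a maximizer of $\rho$ is optimal up to $O(1)$, and
$$\mathrm{Reg}_T(\pi,\theta)=\mathbb E\sum_{t_i\le T}\Delta(v_i)+O(1).\tag{1}$$

*Proof.* The process does not explode, because $\lambda_t\le\mu+\beta_+N_{t-}$. The variable $Y$ decreases at rate $\lambda_t-\mu\in[\beta_-Y_{t-},\beta_+Y_{t-}]$ and jumps by $\alpha(v_i)$ at $t_i$. Choose $s>0$ with $e^{s\bar\alpha}-1\le s(1+\bar\alpha)/2$. The drift of $e^{sY}$ is at most
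$$se^{sY}\big(\mu_+-\tfrac12(1-\bar\alpha)\beta_-Y\big)\le C-e^{sY}.$$
Localizing the process $e^{t+sY_t}$ gives the exponential moment bound.

The same dynamics, with the fact that $\lambda$ compensates $N$, give
$$\mathbb E\Big[\sum_{t<t_i\le t+\tau}(1-\alpha(v_i))\,\Big|\,\mathcal F_t\Big]=\mu\tau+Y_t-\mathbb E[Y_{t+\tau}\mid\mathcal F_t].$$
This proves the bound on counts. Since $r=\rho^*(1-\alpha)-\Delta$, it also gives
$$\mathbb E\sum_{t_i\le T} r(v_i)=\mu\rho^*T-\mathbb E\sum_{t_i\le T}\Delta(v_i)-\rho^*\mathbb EY_T,$$
which implies the remaining claims. ∎

## 3 Learnability and Minimax Rates

### 3.1 The Resolution Exponent

View the decay rates as points in the half-plane $\mathbb H=\{\operatorname{Re}z>0\}$.

**Definition 1 (Resolution exponent).** Let $h(z)$ be the probability that planar Brownian motion started at $z\in\mathbb H\setminus K$ reaches the imaginary axis before $K$. Set
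$$\omega=\omega(A,B)=\sup_{a<x<b}h(x).$$

We use standard planar potential theory [20]. A compact set is *polar*, meaning that Brownian motion almost surely misses it, exactly when its logarithmic capacity is zero.

**Proposition 1.** We have $\omega=1$ if and only if $K$ is polar. In all cases,
$$\omega\ge\frac2\pi\arcsin\frac{b-a}{b+a},$$
and $\omega([1/n,a],[b,n])$ decreases to this value as $n\to\infty$.

*Proof.* If $K$ is polar, then $h=1$. Otherwise $1-h$ extends to a positive superharmonic function on $\mathbb H$, which is bounded away from zero on $[a,b]$.

For $K_\infty=(0,a]\cup[b,\infty)$, the corresponding probability is
$$h_\infty(z)=\frac2\pi\operatorname{Re}\arccos\frac{z+ab/z}{a+b}.$$
Indeed, this function is bounded and harmonic on $\mathbb H\setminus K_\infty$, equals $0$ on $K_\infty$, and equals $1$ on $i\mathbb R\setminus\{0\}$. Its maximum on $(a,b)$ is attained at $\sqrt{ab}$ and is the stated value. Monotonicity in $K$ gives the inequality, and Dini's theorem gives the limit. ∎

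### 3.2 From Return Times to Utility

The kernel of a session can be estimated at almost the parametric rate. The following lemma is proved in Appendix A.

**Lemma 2.** Suppose a session $v$, chosen at time $t_0$, is served throughout $(t_0,t_0+\tau]$, where $\tau\ge3$. Put $g=g_{U_v}$ and $C_y=C(1+Y_{t_0})^C$. There are an estimator $\hat g$, computed from this window without knowing $A$ or $B$, and an event $\mathcal E$ with the following properties. Conditionally on $\mathcal F_{t_0}$, for every $w\in L^2(\mathbb R_+)$,
$$\Pr(\mathcal E^c)\le\frac{C_y(\log\tau)^C}{\tau},\qquad \mathbb E[\langle w,\hat g-g\rangle^2\mathbf 1_{\mathcal E}]\le\frac{C_y\|w\|^2}{\tau},\qquad \mathbb E[\|\hat g-g\|^2\mathbf 1_{\mathcal E}]\le\frac{C_y\log\tau}{\tau}.$$

The harder step is to extract the slow mass from the kernel. We do this with filters built from Hermite's interpolation formula.

Fix $x\in(a,b)$ and $\eta\in(0,\beta_-)$. Let $D=\{|z|<x,\ \operatorname{Re}z>\eta\}$, with positively oriented boundary $\Gamma$. Let $P$ be bounded and holomorphic near $\overline{\mathbb H}$, real on the positive axis, and nonzero on $\Gamma$. Define
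$$W(z)=\frac{\mathbf 1_D(z)}{z}-\frac{P(z)}{2\pi i}\oint_\Gamma\frac{d\zeta}{\zeta P(\zeta)(\zeta-z)}.\tag{2}$$
By the residue theorem, slightly enlarging or shrinking $D$ leaves $W$ unchanged. Hence $W$ extends holomorphically across $\Gamma$. It is $O(1/(1+|z|))$ on $\overline{\mathbb H}$. By the Paley–Wiener theorem, it is the Laplace transform of a real $w\in L^2(\mathbb R_+)$, and
$$\|w\|^2=\frac1{2\pi}\int|W(iy)|^2dy,\qquad \langle w,g_\sigma\rangle=\int\beta W(\beta)\,\sigma(d\beta).\tag{3}$$

In the next lemma, only one of the two measures needs to be supported on $K$. This is what permits adaptation.

**Lemma 3.** Fix $x\in(a,b)$ and $0<\gamma<h(x)$. There is a constant $C$ such that, for all nonnegative measures $\sigma$ on $K$ and $\sigma'$ on $J$ of mass at most one,
$$|\sigma'((0,x))-\sigma(A)|\le C\|g_{\sigma'}-g_\sigma\|^\gamma.$$
If $K$ is finite, this also holds with $\gamma=1$.

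*Proof.* Suppose first that $K$ is infinite. We claim that there is a finite product $Q(z)=\prod_j\frac{z-\beta_j}{z+\beta_j}$, with all $\beta_j>0$, such that
$$|Q(x)|>\kappa^{1-\gamma},\qquad \kappa:=\max_K|Q|\in(0,1).$$

Let $K_n$ be the closed $1/n$-neighborhood of $K$ in $\mathbb R$, a finite union of intervals. For large $n$, the probability of hitting $K_n$ before $i\mathbb R$ is a Green potential
$$\int\log\Big|\frac{z+\beta}{z-\beta}\Big|\,\nu_n(d\beta),$$
with $\nu_n\ge0$ supported on $K_n$. It equals $1$ on $K$, and its value at $x$ decreases to $1-h(x)<1-\gamma$. Fix a large $n$, and approximate $\nu_n$ weakly by finitely supported measures on $K_n$ with rational weights. Their potentials converge at $x$. By lower semicontinuity, their minima over $K$ have lower limit at least $1$. Clearing denominators proves the claim.

Choose $s$ with $\kappa^{1-\gamma}<s<|Q(x)|$. On the right half of the circle $|z|=x$, each factor of $Q$ has its smallest modulus at $x$. Also $|Q|=1$ on $i\mathbb R$. So, for small $\eta$, we have $|Q|>s$ near $\Gamma$.

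Apply (2) with $P=Q^{2k}$, which is nonnegative on $J$. Enlarge $D$ slightly when $\beta<x$, and shrink it slightly when $\beta\ge x$. This gives, uniformly in $k\ge1$ and $\beta\in J$,
$$|\beta W(\beta)-\mathbf 1\{\beta<x\}|\le Cs^{-2k}P(\beta),\qquad \|w\|\le Cs^{-2k}.$$

Suppose $\|g_{\sigma'}-g_\sigma\|\le\delta$, where we may assume $0<\delta\le1$. The function $P(z)/(1+z)$ is the Laplace transform of a function of norm at most one. Pairing that function with $g_{\sigma'}-g_\sigma$ and using positivity gives $\int P\,d\sigma'\le C(\delta+\kappa^{2k})$. Therefore, by (3),
$$|\sigma'((0,x))-\sigma(A)|\le\delta\|w\|+Cs^{-2k}\int P\,d(\sigma+\sigma')\le Cs^{-2k}(\delta+\kappa^{2k}).$$
Taking the least $k\ge1$ with $\kappa^{2k}\le\delta$ gives the bound $C\delta^\gamma$.

If $K$ is finite, let $Q$ have zero set $K$, and take $k=1$ and $s=|Q(x)|/2$. Then $\kappa=0$, and the same argument gives $C\delta$. ∎

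### 3.3 A Policy That Does Not Know the Time Scales

The policy is given $T$, the cutoff $a$, and the known quantities in Assumptions 1 and 2. For any admissible candidate $U'$ on $J$, define
$$\rho_{U'}(v)=\frac{U'_v([\beta_-,a])}{1-U'_v(J)}.$$
The policy maintains a set $\mathcal C$ of candidates, initially all admissible measures. The *width* of $v\in\mathbb R^d$ is the seminorm
$$\mathrm{wd}(v)=\sup_{U',U''\in\mathcal C}\|g_{U'_v}-g_{U''_v}\|.$$
On $\mathcal S$, the width is at most $C_0=\sqrt{2\beta_+}$.

**Measure$(v,\delta)$.** Serve $v$ for $\lceil C_1\log T\rceil$ consecutive blocks, each of length $\lceil(\log T)^{C_1}\delta^{-2}\rceil$. Compute $\hat g$ in each block. Keep in $\mathcal C$ only those $U'$ for which $\|g_{U'_v}-\hat g\|\le\delta/2$ in more than half of the blocks.

Here $C_1$ is a large constant. Any two majorities intersect, so $\mathrm{wd}(v)\le\delta$ after the call.

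**Policy.** Repeat the following until time $T$.

1. Choose $(U',v)\in\mathcal C\times\mathcal S$ maximizing $\rho_{U'}(v)$.
2. If $\mathrm{wd}(v)\le1/T$, serve $v$ until time $T$. Otherwise run Measure$(v,\mathrm{wd}(v)/(4d))$.

The maximum exists by weak compactness and upper semicontinuity. If $\mathcal C$ becomes empty, the policy serves any fixed session.

**Theorem 1.** Under Assumptions 1–3, this policy satisfies, for every pair $(A,B)$ with $\max A=a$ and every $0<\gamma<\omega(A,B)$,
$$\sup_{\theta\in\Theta(A,B)}\mathrm{Reg}_T(\pi,\theta)\le C\,T^{1-\gamma/2}(\log T)^C.$$
If $A\cup B$ is finite, the bound holds with $\gamma=1$.

*Proof.* **The true user is retained.** By Lemma 1, with probability at least $1-T^{-2}$ we have $Y_n\le C\log T$ at all integers $n\le T$. Blocks start at integer times. When this bound holds at the start of a block, Lemma 2 shows that $\|\hat g-g\|>\delta/2$ has conditional probability at most $1/4$, provided $C_1$ is large. Apply Azuma's inequality within each call, and take a union bound over at most $T$ calls. With probability at least $1-2T^{-2}$, the bound on $Y$ holds and $U$ stays in $\mathcal C$. Call this the good event.

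**There are $O(\log^2T)$ calls.** Fix $s\in[1/(2T),C_0]$, and consider the calls that start with $\mathrm{wd}(v)\in(s,2s]$. We maintain a basis $x_1,\dots,x_d$ with $\mathrm{wd}(x_l)\le s/(2d)$ for all $l$. Initially, take $d$ elements of $\mathcal S$ with the largest absolute determinant, and multiply each by $s/(2dC_0)$.

At such a call, write $v=\sum_lc_lx_l$. Since $\mathrm{wd}(v)>s$, some $|c_l|$ exceeds $2$. After the call, $\mathrm{wd}(v)\le s/(2d)$, so we may replace $x_l$ by $v$. This at least doubles the absolute determinant, which can never exceed its maximum over $\mathcal S^d$. Hence at most $d\log_2(2dC_0/s)$ such calls are completed. Summing over dyadic $s$ proves the claim.

**Each call costs little.** Choose $x\in(a,b)$ with $h(x)>\gamma$, or any $x\in(a,b)$ if $K$ is finite. Let $(U',v)$ be the selected pair, and put $\delta=\max(\mathrm{wd}(v),1/T)$. On the good event, positivity and Lemma 3 give
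$$U'_v([\beta_-,a])-r(v)\le U'_v((0,x))-U_v(A)\le C\delta^\gamma.$$
Splitting $\int_0^\infty(g_{U'_v}-g_{U_v})$ at $(\log T)/\beta_-$ gives $|U'_v(J)-\alpha(v)|\le C\delta\log T$. Since $\rho^*\le\rho_{U'}(v)$, we obtain
$$\Delta(v)\le\rho_{U'}(v)-\rho(v)\le C\delta^\gamma\log T.$$

The call, or the final stretch, lasts a time $\tau\le\min\{T,(\log T)^C\delta^{-2}\}$. Thus
$$\tau\delta^\gamma=\tau^{1-\gamma/2}(\tau\delta^2)^{\gamma/2}\le T^{1-\gamma/2}(\log T)^C.$$
Let $v(n)$ be the session served on $(n,n+1]$. By Lemma 1, the regret is at most
$$C+C\,\mathbb E\sum_{n<T}\Delta(v(n))(1+Y_n).$$
On the good event, summing over calls gives the stated bound. The complement contributes $O(1)$ by Cauchy–Schwarz. ∎

### 3.4 The Exponent Is Optimal

A lower bound needs a perturbation that moves mass between the two systems while barely changing the kernel. An adaptive platform can probe any frequency, so the change must be small at every frequency. Call a signed measure $\sigma$ on $K$ *$\delta$-hidden* if
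$$\|\sigma\|\le1,\qquad \sigma(K)=0,\qquad \Big|\int\frac{\beta}{\beta+iy}\,\sigma(d\beta)\Big|\le\frac{\delta}{|1+iy|}\quad\text{for all }y\in\mathbb R.$$

**Lemma 4.** If $\sigma$ is $T^{-1/2}$-hidden, then $\mathsf E_T\ge c|\sigma(A)|$ and $\mathsf R_T\ge cT|\sigma(A)|-C$. Both bounds hold even if $\mu$ and $u^1+u^2$ are revealed.

*Proof.* Assume $\varepsilon=\sigma(A)\ge0$. By Assumption 1, there is $q\in\mathbb R^d$ such that $\chi_v=v^\top q$ has minimum $-1$ and maximum $1$ on $\mathcal S$. For a small constant $c_0\le\bar\alpha$, take two users with the same $\mu$ and
$$U^\pm=c_0\big(p\,|\sigma|\pm q\,\sigma\big).$$
Both are admissible, and they share $u^1+u^2$. Their infectivity $\alpha(v)$ does not depend on $v$, so $\Delta^\pm(v)=c_0\varepsilon(1\mp\chi_v)$.

The choices of the policy cancel in the likelihood ratio. The point-process likelihood formula [12] therefore gives
$$\mathrm{KL}(\Pr\nolimits^+\|\Pr\nolimits^-)=\mathbb E^+\!\int_0^T\!\Big(\lambda^+\log\frac{\lambda^+}{\lambda^-}-\lambda^++\lambda^-\Big)dt\le\frac1\mu\,\mathbb E^+\!\int_0^T(\lambda^+-\lambda^-)^2dt.$$
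Here $\lambda^+_t-\lambda^-_t=2c_0\sum_{t_i<t}\chi_{v_i}g_\sigma(t-t_i)$. In modulus, the Fourier transform of $g_\sigma$ is at most $T^{-1/2}$ times that of $e^{-t}\mathbf 1_{t>0}$. Applying Plancherel's identity on each sample path gives
$$\int_0^T(\lambda^+-\lambda^-)^2dt\le\frac{2c_0^2}{T}\sum_{t_i,t_j\le T}e^{-|t_i-t_j|}\le\frac{Cc_0^2}{T}\sum_{n<T}N(n,n+1]^2.$$
By Lemma 1, $\mathbb EN(n,n+1]^2\le2\,\mathbb E\int_n^{n+1}(\lambda+\lambda^2)\,dt\le C$. For small $c_0$, Pinsker's inequality then bounds the total variation distance by $1/2$.

At a session with $\chi_v=1$, the two utilities differ by $2c_0\varepsilon$. Le Cam's two-point bound gives the claim for $\mathsf E_T$.

For regret, let $\mathcal A=\{\sum_{t_i\le T}\chi_{v_i}\le0\}$. On $\mathcal A$ we have $\sum\Delta^+(v_i)\ge c_0\varepsilon N_T$. On $\mathcal A^c$ the same holds for $\Delta^-$. Moreover, $\Pr^+(\mathcal A)+\Pr^-(\mathcal A^c)\ge1/2$. Under either user, $N_T$ dominates a Poisson variable with mean $\mu T$, so $N_T\ge\mu T/2$ with probability at least $7/8$. Now apply (1). ∎

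**Lemma 5.** For every $\gamma>\omega$ and all sufficiently small $\delta$, there is a $\delta$-hidden $\sigma$ with $\sigma(A)\ge c\delta^\gamma$.

*Proof.* Choose $\kappa\in(0,1)$ with $\omega/\kappa<\gamma$. The function $h$ tends to $1$ at $i\mathbb R\cup\{\infty\}$. So there is an open disc $O\supset J$, centered on the real axis, with $\overline O\subset\mathbb H$ and $h\ge\kappa$ on $\partial O$. By the strong Markov property, Brownian motion started in $(a,b)$ leaves $O$ before hitting $K$ with probability at most $\omega/\kappa$.

Define a seminorm on the real continuous functions on $K$ by
$$\|f\|_\delta=\inf_{F,\,t}\Big\{\sup_K|f-F|+\delta\sup_O|F-t|\Big\}.$$
Here $t\in\mathbb R$, and $F$ is bounded and holomorphic on $O$ and real on $O\cap\mathbb R$. By the Hahn–Banach and Riesz theorems, some signed measure $\sigma$ satisfies $\sigma(A)=\|\mathbf 1_A\|_\delta$ and $|\int f\,d\sigma|\le\|f\|_\delta$ for all $f$. In particular, $\|\sigma\|\le1$ and $\sigma(K)=0$.

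Write $z/(z+iy)=F_1+iF_2$, with $F_1,F_2$ holomorphic and real on the real axis. Both are bounded on $O$ by $C/|1+iy|$. Hence $\sigma/C$ is $\delta$-hidden for a suitable $C$. It remains to show that $\|\mathbf 1_A\|_\delta\ge\delta^\gamma$ for small $\delta$.

If not, there are $\delta_n\to0$, $F_n$ and $t_n$ with
$$|F_n-\mathbf 1_A|\le\delta_n^\gamma\ \text{ on }K,\qquad |F_n-t_n|\le\delta_n^{\gamma-1}\ \text{ on }O.$$
Then $F_n(a)-F_n(b)\to1$, which is already a contradiction if $\gamma>1$. So assume $\gamma\le1$. Then $|F_n|\le C\delta_n^{\gamma-1}$ on $O$.

For holomorphic functions $f_n$ obeying such a bound locally, let $u[f]$ be the upper semicontinuous regularization of $\limsup_n\log|f_n|/\log(1/\delta_n)$. We use three standard facts [20, Chapter 3].

- **Brelot–Cartan.** The function $u[f]$ is subharmonic or identically $-\infty$, and it equals the upper limit outside a polar set.
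- **Hartogs.** If $u[f]<s$ on a compact set, then $|f_n|\le\delta_n^{-s}$ on a fixed neighborhood of that set for all large $n$.
- **Segments are not thin.** At an endpoint of a segment, a subharmonic function equals its upper limit along the segment.

Hartogs' lemma and Cauchy's estimate give $u:=u[F']\le\min(u[F],u[F-1])$. Thus $u\le1-\gamma$ on $O$, and $u\le-\gamma$ on $K$ outside a polar set. Optional stopping for Brownian motion gives
$$u\le-\gamma+\omega/\kappa<0\quad\text{on }(a,b).$$
By the third fact, this also holds at $a$ and $b$. Hartogs' lemma now shows that $F_n'\to0$ uniformly on $[a,b]$. This contradicts $F_n(a)-F_n(b)\to1$. ∎

**Theorem 2.** Under Assumptions 1–3, for fixed $A$ and $B$,
$$\mathsf E_T(A,B)=T^{-\omega/2+o(1)},\qquad \mathsf R_T(A,B)=T^{1-\omega/2+o(1)}.$$
The lower bounds hold even if $\mu$ and $u^1+u^2$ are revealed. In particular, $\mathsf R_T=T^{1/2+o(1)}$ if and only if $A\cup B$ has zero logarithmic capacity.

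*Proof.* Lemmas 4 and 5 give both lower bounds, and Theorem 1 gives the regret upper bound.

For estimation, take a basis in $\mathcal S$ with the largest absolute determinant. By Cramer's rule, every session has coordinates in $[-1,1]$ in this basis. Run Measure on each basis vector with $\delta=(\log T)^C/\sqrt T$, where $C$ is large enough for all calls to finish by time $T$. Output $\hat r(v)=U'_v((0,x))$ for any surviving $U'$, or $0$ if none survives. By Lemma 3, the error on the good event is at most $C\delta^\gamma$ for every $\gamma<h(x)$. Let $h(x)$ approach $\omega$. The last claim follows from Proposition 1. ∎

### 3.5 Exact Orders for Two Bands

Let $A=[e_1,e_2]$ and $B=[e_3,e_4]$, with $0<e_1<e_2<e_3<e_4$. Put $R(z)=\prod_{j=1}^4(z^2-e_j^2)$. Define $x_*\in(e_2,e_3)$ and $\Lambda>0$ by
$$\int_{e_2}^{e_3}\frac{x_*^2-x^2}{\sqrt{|R(x)|}}\,dx=0,\qquad \Lambda=\int_0^{e_1}\frac{x_*^2-x^2}{\sqrt{|R(x)|}}\,dx.$$
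The following lemma is proved in Appendix A.

**Lemma 6.** For these bands,
$$\omega=\frac1\Lambda\int_{e_2}^{x_*}\frac{x_*^2-x^2}{\sqrt{|R(x)|}}\,dx\in(0,1).\tag{4}$$
For every sufficiently large $L$:

1. There is $w_L$ with $\|w_L\|\le Ce^{(1-\omega)L}/\sqrt L$ such that $|\langle w_L,g_\sigma\rangle-\sigma(A)|\le C\|\sigma\|e^{-\omega L}/\sqrt L$ for all $\sigma$ on $K$.
2. There is an $e^{-L}$-hidden $\sigma$ with $\sigma(A)\ge ce^{-\omega L}/\sqrt L$.

**Theorem 3.** Under Assumptions 1–3, if $A$ and $B$ are nondegenerate intervals, then, with $\omega$ given by (4),
$$\mathsf E_T(A,B)\asymp\frac{T^{-\omega/2}}{\sqrt{\log T}},\qquad \mathsf R_T(A,B)\asymp\frac{T^{1-\omega/2}}{\sqrt{\log T}}.$$

*Proof.* The lower bounds follow from Lemmas 4 and 6 with $L=\frac12\log T$.

Put $\varepsilon(\tau)=\tau^{-\omega/2}/\sqrt{\log\tau}$. Suppose $v$ is served for a time $\tau$, starting at a deterministic time. Estimate $r(v)$ by $\langle w_L,\hat g\rangle$ with $L=\frac12\log\tau$, and estimate $\alpha(v)$ by $\int_0^{(\log\tau)/\beta_-}\hat g$. Clip both to $[0,1]$. Since $\omega<1$, Lemmas 1, 2 and 6 show that both mean squared errors are at most $C\varepsilon(\tau)^2$. For bounded $\tau$, the estimate $0$ suffices. Applying this to a basis with the largest absolute determinant proves the upper bound on $\mathsf E_T$.

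For regret, use phases of length $d\tau_j$, where $\tau_j=2^{j+1}$, and stop at time $T$. Start with the active set $\mathcal S_1=\mathcal S$. Phase $j$ proceeds as follows.

1. Choose from $\mathcal S_j$ a basis of its span with maximal volume. Serve each basis vector for a time $\tau_j$, and fill any remaining time with active sessions.
2. Extend the estimates linearly to $\mathcal S_j$. Clip $\hat r$ to $[0,1]$ and $\hat\alpha$ to $[0,\bar\alpha]$, and set $\hat\rho=\hat r/(1-\hat\alpha)$.
3. Let $\mathcal S_{j+1}$ consist of the active sessions whose $\hat\rho$ is within $z_j=\varepsilon(\tau_j)\sqrt{T/\tau_j}$ of the largest.

The error $\xi_j=\max_{\mathcal S_j}|\hat\rho-\rho|$ satisfies $\mathbb E\xi_j^2\le C\varepsilon(\tau_j)^2$. With $\rho_j^*=\max_{\mathcal S_j}\rho$, we have
$$\rho_j^*-\rho_{j+1}^*\le2\xi_j\mathbf 1\{2\xi_j>z_j\}\le4\xi_j^2/z_j.$$
Because $\omega<1$, the sum of $\varepsilon(\tau_j)\sqrt{\tau_j}$ over completed phases is at most $C\varepsilon(T)\sqrt T$. So the expected total decrease of $\rho_j^*$ is at most $C\varepsilon(T)$.

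Each $v\in\mathcal S_{j+1}$ also satisfies $\rho_j^*-\rho(v)\le z_j+2\xi_j$. Hence $\mathbb E\max_{\mathcal S_{j+1}}\Delta\le C(z_j+\varepsilon(T))$. This maximum is bounded and is determined at the start of phase $j+1$. Lemma 1 therefore gives
$$\mathrm{Reg}_T\le C+C\sum_j\big[\tau_{j+1}(z_j+\varepsilon(T))+1\big]\le CT\varepsilon(T).\qquad∎$$

## 4 Discussion

**Long-run utility.** Agarwal et al. observe that maximizing utility per session need not maximize utility per unit time, and they mention alternating useful and moreish sessions. By Lemma 1, no such scheme gains more than an additive constant over the best fixed session. The right score is $r(v)/(1-\alpha(v))$.

**The value of engagement data.** The experiments in [1] treat engagement as a function of $u^1+u^2$. Our lower bounds reveal this vector exactly. Signals that depend only on it therefore cannot improve the minimax exponents.

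**The cost of heterogeneous time scales.** If either set of rates contains an interval, however short, then $\omega<1$. For very wide bands with $b/a=4$, the observation time needed for accuracy $\varepsilon$ grows roughly as $\varepsilon^{-4.9}$. For finitely many rates, it grows as $\varepsilon^{-2+o(1)}$.

**Why adaptation is possible.** Adaptation to unknown smoothness is in general impossible in continuum-armed bandits [17]. Here positivity allows it. The confidence set is valid for every admissible user, while Lemma 3 bounds its optimism in terms of the true user's rates alone.

## 5 Limitations

**Behavioral assumptions.** As in [1], identifying utility with slow excitation is a modeling premise that return times alone cannot verify. We also assume a constant baseline, linear nonnegative excitation, and rates bounded away from zero and infinity. We report no experiments.

**What the platform must know and do.** Theorem 1 needs the cutoff $a$. A user whose slow rates stop below $a$ is covered by adding $a$ to $A$, which can lower $\omega$. The policy of Theorem 3 uses both bands. Our upper bounds let the platform choose sessions, and they are not guarantees for arbitrary logged data.

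**Constants and computation.** The results are asymptotic for fixed $A$, $B$ and $d$. Constants can be large when the gap is narrow. We make no claim about the computational cost of the optimistic step.

## 6 Related Work

The closest work is Agarwal et al. [1], which builds on the dual-system account of Kleinberg et al. [13]. Anwar et al. [2] separate enrichment from temptation using behavioral data and explicit feedback. Yu and Zhou [25] give an identifiability result for finitely many decay rates in recommendation. Bandits with returning users, departures or delayed outcomes [4, 18, 24] optimize rewards that are eventually observed. To our knowledge, these lines of work do not give minimax rates for a latent utility defined by a separation of time scales.

Least-squares estimation of Hawkes kernels is developed in [9, 21], and Laguerre expansions go back to Ogata and Akaike [19]. Lemma 2 combines these ideas with the cluster representation [10]. Herrera-Marín [11] studies mixtures of exponentials and finds minimax rates for their *total* mass when rates accumulate at zero. That work also uses Plancherel's identity and Poisson-space inequalities. In our setting the total mass is easy to estimate, and the difficulty lies in dividing it between two sets of rates.

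Power laws governed by harmonic measure are classical in analytic continuation [22]. Brown and Grabovsky [5] obtain an arcsine exponent for extrapolating a completely monotone function in time, which is a different functional from ours. Zhang [26] bounds the mass in a window of rates from finitely many decay measurements, with asymptotics for colliding rates.

Several of our tools are borrowed. Bounding mass by a squared function comes from classical moment theory [14]. The duality in Lemma 5 is that of optimal recovery [7]. The period correction in Lemma 6 follows ideas of Widom [23], and the passage to a holomorphic function is a Faber-type construction [8]. The policies use optimism [6], barycentric spanners and determinant doubling [3], and phased elimination [16].

## 7 Conclusion

In the linear Hawkes model studied here, a gap between fast and slow time scales is enough to learn and optimize utility from return times. The optimal exponent is the supremum of a harmonic measure over that gap, and one policy attains it without knowing the time scales beyond the cutoff and a priori bounds. It remains open how this exponent changes under a drifting baseline or saturating excitation.

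## Appendix A. Lemmas on Kernel Estimation and Two-Band Filters

### A.1 Proof of Lemma 2

Condition on $\mathcal F_{t_0}$, shift $t_0$ to $0$, and write $y=Y_0$. For bounded $\tau$ we may take $\mathcal E$ empty, so assume $\tau$ is large.

**The estimator.** The Laguerre functions $\ell_n(t)=\sqrt2e^{-t}L_n(2t)$ form an orthonormal basis of $L^2(\mathbb R_+)$. They satisfy
$$|\ell_n(t)|\le\sqrt2\min(1,5^ne^{-t/2}),\qquad \langle\ell_n,e^{-\beta\cdot}\rangle=\sqrt2\,\frac{(\beta-1)^n}{(\beta+1)^{n+1}}.$$
The decaying bound follows from $|L_n(x)|\le\sum_k\binom nkx^k/k!\le5^ne^{x/4}$. Hence $\|\ell_n\|_1\le C(n+1)$. With $m=\lceil C\log\tau\rceil$, the part $g^\perp$ of $g$ orthogonal to $\ell_0,\dots,\ell_{m-1}$ has norm at most $1/\tau$.

Define
$$X_t=\Big(1,\big(\textstyle\sum_{0<t_i<t}\ell_n(t-t_i)\big)_{n<m}\Big),\qquad \xi=\big(\mu,(\langle g,\ell_n\rangle)_{n<m}\big).$$
Then $\lambda_t=\xi^\top X_t+e_t$. The remainder comes from earlier sessions and from $g^\perp$, so
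$$\|e\|_{L^2[0,\tau]}\le Cy+N(0,\tau]/\tau.$$
Let $\hat G=\int_0^\tau XX^\top dt$ and $\hat\xi=\hat G^{-1}\int_0^\tau X\,dN$, with $\hat\xi=0$ if $\hat G$ is singular. The last $m$ coordinates of $\hat\xi$ are the Laguerre coefficients of $\hat g$.

**Clusters.** By the cluster representation [10], the arrivals in the window form two independent families. The first consists of clusters started by rate-$\mu$ Poisson immigrants after time $0$. The second consists of a Poisson$(y)$ number of clusters triggered by earlier sessions. A cluster is a Galton–Watson tree with Poisson$(\alpha(v))$ offspring, so its size $Z$ has bounded moments of every order. The total size $Z'$ of the second family satisfies $\mathbb EZ'^k\le C_k(1+y)^k$. In particular, $\mathbb E\|e\|^2_{L^2[0,\tau]}\le C_y$.

Split $X=X^\circ+X'$ and $\lambda=\lambda^\circ+\lambda'$ according to these families, with the constant terms in $X^\circ$ and $\lambda^\circ$. Then
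$$\lambda'_t\le\beta_+(y+Z'),\qquad |X'_t|^2\le2mZ'^2,\qquad \int_0^\tau|X'_t|^2dt\le mZ'^2.\tag{5}$$

Let $S_t(f)=\sum f(t-t_i)$, summed over the first family, where $f=0$ on $(-\infty,0]$. Joint cumulants of Poisson sums satisfy
$$\mathrm{cum}(S_t(f_1),\dots,S_t(f_k))=\mu\int_0^t\mathbb E\prod_{j=1}^k\sum_uf_j(t-s-u)\,ds,$$
where $u$ runs over the offsets in one cluster. Write $\|f\|_t$ for the norm in $L^2[0,t]$. The formula gives
$$|\mathrm{cum}_k(S_t(f))|\le C_k\|f\|_\infty^{k-1}\|f\|_1,\qquad \operatorname{Var}S_t(f)\ge c\|f\|_t^2,\qquad |\mathrm{cum}(\lambda_t^\circ,S_t(f),S_t(f))|\le C\|f\|_t^2.\tag{6}$$
For the second bound, keep only singleton clusters, which have probability at least $e^{-1}$. For the third, use $(\sum_uf)^2\le Z\sum_uf^2$ and $\|g\|_\infty\le\beta_+$.

By the first bound, $\lambda_t^\circ$ has bounded moments, and each coordinate of $X_t^\circ$ has $L^k$ norm at most $C_km$. So the martingale integral $M=\int_0^\tau X(dN-\lambda\,dt)$ satisfies $\mathbb E|M|^2\le C_ym^3\tau$.

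**The Gram matrix.** Let $G=\mathbb E\int_0^\tau X^\circ X^{\circ\top}dt$. Take $x=(x_0,x_1)\in\mathbb R\times\mathbb R^m$, and let $f$ have Laguerre coefficients $x_1$. The decay of the $\ell_n$ gives $\|f\|_t^2\ge|x_1|^2/2$ for $t\ge\tau/2$. By (6), $x^\top Gx\ge c\tau|x_1|^2$. Also, $x_0^2\le2\mathbb E(x^\top X_t^\circ)^2+Cm^3|x_1|^2$. Writing $\tilde w=(0,(\langle w,\ell_n\rangle)_{n<m})$, we obtain
$$\|G^{-1}\|\le Cm^3/\tau,\qquad \tilde w^\top G^{-1}\tilde w\le C\|w\|^2/\tau.\tag{7}$$

The Poisson Poincaré inequality [15, Chapter 18] bounds the variance of a functional by the mean squared effect of adding one point, integrated against the intensity measure. Here a point is a whole cluster, and the total intensity is $\mu\tau$. Adding a cluster of size $Z$ changes each coordinate of $X^\circ$ by a function with $L^1$ norm at most $CmZ$ and supremum at most $\sqrt2Z$. It therefore changes each entry of $\int X^\circ X^{\circ\top}$ by at most $Cm^2Z^2$ in $L^2(\Pr)$. So each entry has variance at most $Cm^4\tau$.

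The same estimate, with $Z'$ in place of $Z$, controls the terms involving $X'$. Thus $\mathbb E\|\hat G-G\|^2\le C_ym^6\tau$. Let
$$\mathcal E=\{\|\hat G-G\|\le\tau m^{-8}\}.$$
Then $\Pr(\mathcal E^c)\le C_ym^{22}/\tau$. On $\mathcal E$, (7) gives $\|\hat G^{-1}-G^{-1}\|\le C/(m^2\tau)$.

**The error.** With $x=G^{-1}\tilde w$, we have on $\mathcal E$
$$\tilde w^\top(\hat\xi-\xi)=x^\top M+\tilde w^\top(\hat G^{-1}-G^{-1})M+\tilde w^\top\hat G^{-1}\int_0^\tau Xe\,dt.$$
On $\mathcal E$, the second term has second moment at most $C_y\|w\|^2/\tau$. So does the third, since its square is at most $(\tilde w^\top\hat G^{-1}\tilde w)\|e\|_{L^2[0,\tau]}^2$.

For the first term, put $S=x^\top X_t^\circ$. By (6),
$$\mathbb E[\lambda_t^\circ S^2]\le2(\mathbb ES)^2\,\mathbb E\lambda_t^\circ+2\operatorname{Var}(S)\,\mathbb E\lambda_t^\circ+2\,\mathrm{cum}(\lambda_t^\circ,S,S)\le C\,\mathbb ES^2.$$
Independence of the two families, together with (5) and (7), now gives
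$$\mathbb E(x^\top M)^2=\mathbb E\int_0^\tau\lambda\,(x^\top X)^2dt\le C_y\big(x^\top Gx+m|x|^2\big)\le C_y\|w\|^2/\tau.$$
Finally, $\langle w,\hat g-g\rangle=\tilde w^\top(\hat\xi-\xi)-\langle w,g^\perp\rangle$, which proves the directional bound. Summing it over $w=\ell_0,\dots,\ell_{m-1}$ and adding $\|g^\perp\|^2$ proves the norm bound. ∎

### A.2 Proof of Lemma 6

**The harmonic measure.** Let $\Omega$ be the Riemann sphere with $K\cup(-K)$ removed. Take the branch of $\sqrt R$ on $\Omega$ that is asymptotic to $z^4$. It is even, positive on $(-e_1,e_1)$ and on $i\mathbb R$, and negative on $(e_2,e_3)$. Its boundary values on the four slits are purely imaginary.

For a real polynomial $k(z)=k_0+k_1z^2$, the form $k\,dz/\sqrt R$ is holomorphic on $\Omega$ and has purely imaginary periods. Hence $\operatorname{Re}\int_0^zk/\sqrt R$ is single-valued and harmonic. It is odd, extends continuously to the sphere, is constant on each slit, and vanishes on $i\mathbb R$.

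The map from $k$ to its periods around $A$ and $B$ is a linear bijection onto $(i\mathbb R)^2$. Indeed, if both periods vanish, then $k$ has a root in each band, so $k=0$. The periods around $-A$ and $-B$ are the negatives of these.

Put
$$\psi(z)=\frac{x_*^2-z^2}{\Lambda\sqrt{R(z)}},\qquad V(z)=\operatorname{Re}\int_0^z\psi.$$
The definitions of $x_*$ and $\Lambda$ give $V=1$ on $K$. Thus $V=1-h$ on $\mathbb H$, and $V\le0$ on $-\mathbb H$. The minimum of $V$ on the gap is at $x_*$. With Proposition 1, this proves (4). Also, $\psi(x_*)=0$ and $\psi'(x_*)>0$.

For $z=x_*e^{i\varphi}$,
$$\frac{d}{d\varphi}V(z)=\frac{2x_*\sin\varphi}{\Lambda}\operatorname{Re}\frac{z^2}{\sqrt{R(z)}}.$$
When $0<\varphi<\pi/2$, the argument of $z^2-e_j^2$ lies in $(2\varphi,\varphi+\pi/2)$ for $j=1,2$, and in $(\varphi+\pi/2,\pi)$ for $j=3,4$. So the argument of $\sqrt R/z^2$ lies in $(\pi/2+\varphi,\,3\pi/2-\varphi)$. The real part above is therefore negative, and it is also negative at $\varphi=0$ and $\varphi=\pi/2$. Consequently,
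$$V(x_*e^{i\varphi})\le1-\omega-c\varphi^2\qquad(|\varphi|\le\pi/2).\tag{8}$$
Take $\Gamma$ as in Section 3.2 with $x=x_*$, and with $\eta$ so small that $V\le(1-\omega)/2$ on its vertical side. Then
$$\oint_\Gamma e^{LV}|d\zeta|\le Ce^{(1-\omega)L}/\sqrt L.\tag{9}$$

**Correcting the periods.** Choose $k_L$, with coefficients bounded in $L$, so that all periods of $L\psi+k_L/\sqrt R$ lie in $2\pi i\mathbb Z$. Define
$$\Phi(z)=\exp\Big(-\int_0^z\big(L\psi+k_L/\sqrt R\big)\Big).$$
This function is holomorphic and nonzero on $\Omega$, and $|\Phi|\asymp e^{-LV}$ uniformly. On each band $I\in\{A,B\}$, its upper and lower boundary values $\Phi_\pm$ are continuous and complex conjugate. They have a constant modulus $\kappa_I\asymp e^{-L}$.

**Proof of part 1.** Since $\Phi_+\Phi_-=\kappa_I^2$, the function $\Phi+\kappa_I^2/\Phi$ is continuous across $I$. By Morera's theorem, it is holomorphic there.

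Let $H_I$ be the principal part of $\kappa_I^2/\Phi$ at $I$. That is, $H_I$ is holomorphic off $I$ and vanishes at infinity, while $\kappa_I^2/\Phi-H_I$ is holomorphic near $I$. This difference is the Cauchy integral of $\kappa_I^2/\Phi$ over a fixed curve around $I$. Since $|\kappa_I^2/\Phi|\le Ce^{-L}$, we get $|H_I|\le Ce^{-L}$ near $I$, and then everywhere by the maximum principle.

The function $P=\Phi+H_A+H_B$ is therefore holomorphic off $-K$ and real on the positive axis. For large $L$, it satisfies
$$|P|\le C\ \text{ on }\overline{\mathbb H},\qquad |P|\le Ce^{-L}\ \text{ on }K,\qquad |P|\ge ce^{-LV}\ \text{ on }\Gamma.$$
Insert $P$ into (2). The contour $\Gamma$ is at a fixed positive distance from $K$ and from $i\mathbb R$. So (9) gives
$$\sup_{\beta\in K}|\beta W(\beta)-\mathbf 1_A(\beta)|\le\frac{Ce^{-\omega L}}{\sqrt L},\qquad |W(iy)|\le\frac{Ce^{(1-\omega)L}}{\sqrt L\,(1+|y|)}.$$
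Part 1 follows from (3).

**Proof of part 2.** Define a function $f$ and a real measure $\tilde\sigma$ on $K$ by
$$f(z)=\frac{e^{-L}}{(z+x_*)\Phi(z)},\qquad \beta\,\tilde\sigma(d\beta)=\frac{f_-(\beta)-f_+(\beta)}{2\pi i}\,d\beta.$$
Then $\|\tilde\sigma\|\le C$. Let $\Gamma_-$ be a fixed curve in the open left half-plane surrounding $[-e_4,-e_1]$. Deforming a contour around $K$ gives
$$\int\frac{\beta}{\beta+iy}\,\tilde\sigma(d\beta)=-f(-iy)-\frac1{2\pi i}\oint_{\Gamma_-}\frac{f(\zeta)}{\zeta+iy}\,d\zeta.$$
Because $V\le0$ on the closed left half-plane, the right side has modulus at most $Ce^{-L}/|1+iy|$. Taking $y=0$ gives $|\tilde\sigma(K)|\le Ce^{-L}$.

Next, $\tilde\sigma(A)=\frac1{2\pi i}\oint_\Gamma f(\zeta)\,d\zeta/\zeta$. The vertical side of $\Gamma$ contributes $O(e^{-(1+\omega)L/2})$. The arc contributes
$$\frac{e^{-L}}{2\pi x_*\Phi(x_*)}\int\frac{\Phi(x_*)}{\Phi(x_*e^{i\varphi})}\,\frac{d\varphi}{1+e^{i\varphi}}.$$
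Substitute $\varphi=t/\sqrt L$. Since $\psi(x_*)=0$ and the coefficients of $k_L$ are bounded, the ratio of the values of $\Phi$ converges to $\exp(-\psi'(x_*)x_*^2t^2/2)$. By (8), it is dominated by $Ce^{-ct^2}$. So $\sqrt L$ times the integral converges to a positive constant. Since $|\Phi(x_*)|\asymp e^{-(1-\omega)L}$ and $\omega<1$, we conclude that
$$|\tilde\sigma(A)|\ge ce^{-\omega L}/\sqrt L.$$

Finally, subtract from $\tilde\sigma$ a point mass of size $\tilde\sigma(K)$ at $e_3$. This makes the total mass zero, leaves the mass on $A$ unchanged, and preserves the other bounds up to constants. Dividing by a constant, and changing the sign if necessary, gives the required hidden measure. ∎
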